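# LEARNABILITY OF THRESHOLD DYNAMICAL SYSTEMS WHEN EVERY SNAPSHOT IS NOISY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Threshold dynamical systems model contagion on networks. Their known noise-tolerant PAC learners allow errors in the successor of a configuration, but need the configuration itself exactly. A noisy recording of a trajectory never meets this requirement. We study learning when every recorded state may be wrong. Let $r$ be the ratio of the observation error rate to the rate of random flips in the system itself. For arbitrary real weights and an unknown graph of unbounded degree, $(n/\epsilon)^{O(1+r)}$ transitions suffice, whether they are independent or come from a single trajectory. For independent transitions and large $r$, this exponent is optimal up to a constant factor, while for unit weights the optimal exponent is $\Theta(r^{1/3})$. At fixed noise rates, learning takes polynomial time for polynomially bounded integer weights, and time $(n/\epsilon)^{O(\log\log(n/\epsilon))}$ for real weights. The last bound rests on a structure theorem that also shows that every halfspace on the uniform hypercube has an $\epsilon$-approximator with integer weights at most $\sqrt n\,(1/\epsilon)^{O(\log\log(1/\epsilon))}$. This matches the known lower bound in $\epsilon$.

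## 1 INTRODUCTION

**Background and Motivation.** In a threshold dynamical system, a vertex becomes active when the total weight of its active neighbors reaches its threshold. Such systems describe social contagion (Granovetter, 1978) and, with random perturbations, gene regulation (Alali & Imani, 2022). Their parameters usually have to be inferred from data (Adiga et al., 2019).

The starting point of this work is the result of Anonymous (n.d.) that the thresholds of a known, unweighted graph can be learned from $O(\epsilon^{-1}n\log n)$ transitions under classification noise. There, the noise affects only the second configuration of each training pair. In a recorded trajectory, however, the second configuration of one pair is the first configuration of the next. Errors of observation therefore corrupt inputs as well as labels.

**Problem description.** An unknown system evolves on an unknown graph. Each vertex deviates from its rule with an unknown probability of at least $\eta$, and each recorded state is wrong with probability $\rho$. The learner sees only the records. It must return a system that reproduces the noise-free update of *all* vertices on most hidden configurations.

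**Challenges.** At a vertex of degree $\Delta$, the number of active neighbors is observed with an error of order $\sqrt\Delta$, although a change of one can decide the update. Undoing the noise on the whole neighborhood takes $e^{\Theta(\Delta)}$ samples. Real weights add a second difficulty, since the update can depend on exponentially small differences. We ask two questions: 1. *How many samples are needed when no configuration is seen correctly?* 2. *Can the system be learned efficiently?*

**Our contributions.** Write $N=n/\epsilon$ and $r=\rho/\eta$.

- **Sample complexity.** Every threshold system can be learned from $N^{O(1+r)}$ transitions (Theorem 3.2). For large $r$, $N^{\Omega(r)}$ independent transitions are necessary, even if only the thresholds are unknown (Theorem 3.3). Thus the system's own randomness is what makes it learnable.
- **Efficient learnability.** For polynomially bounded integer weights, the running time is also $N^{O(1+r)}$, and all influential edges are recovered (Theorem 4.1 and Corollary 4.2). For real weights and fixed noise rates, the time is $N^{O(\log\log N)}$ (Theorem 4.5).
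- **Small weights.** We determine the dependence on $\epsilon$ of the integer weights needed to approximate a halfspace (Corollary 4.6).
- **Unit weights.** For unweighted systems and large $r$, the sample complexity is $N^{\Theta(r^{1/3})}$ (Theorem 5.1).

**Related work.** With exact inputs, halfspaces are efficiently learnable under classification noise (Blum et al., 1998). The hardness results for unknown graphs (Qiu et al., 2024; Chistikov et al., 2026) require an unweighted hypothesis, whereas our efficient learner returns a weighted one.

Noise on inputs is known as attribute noise (Shackelford & Volper, 1988; Goldman & Sloan, 1995; Bshouty et al., 2003). Under the uniform distribution, the Chow parameters of a halfspace can be estimated through such noise. The algorithm of De et al. (2014) then learns it in time $\mathrm{poly}(n)(1/\epsilon)^{O(\log^2(1/\epsilon))}$. We replace $\log^2$ by $\log\log$ and allow an unknown, perturbed distribution. Goel et al. (2019) learn Ising models from flipped samples at a cost exponential in the weighted degree, and we use the same kind of product estimator. Kou & Meka (2025) use random bit flips for a smoothed analysis of agnostic learning.

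Fourier truncation is standard in deconvolution (Butucea & Tsybakov, 2008; Loustau & Marteau, 2015). Cube-root exponents and the use of analytic functions on short arcs appear in population recovery (Polyanskiy et al., 2017; De et al., 2020). Our structure theorem draws on inverse Littlewood–Offord theory (Halász, 1977; Rudelson & Vershynin, 2008; Tao & Vu, 2009). It also uses the idea of moving from a thin slab to an exact subspace (Goldberg, 2006; De et al., 2014).

## 2 PRELIMINARIES

### 2.1 Threshold dynamical systems

A system $h^*$ on $n\ge2$ vertices assigns to each vertex $v$ a weight vector $w_v\in\mathbb R^n$ and a threshold $\tau_v$. A *configuration* is a vector $x\in\{0,1\}^n$. Its *successor* has $h^*(x)[v]=1$ exactly when $w_v\cdot x\ge\tau_v$. The graph has an edge from $u$ to $v$ when $w_v[u]\ne0$. The system has *unit weights* if every $w_v\in\{0,1\}^n$.

### 2.2 Learning under two kinds of noise

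Fix $\bar\eta<1/2$. Hidden constants depend only on $\bar\eta$ unless stated otherwise, and $\epsilon,\delta\in(0,1/2)$. All flips below are independent.

- **Intrinsic noise** flips the actual state of $v$ with an unknown probability $\eta_v\in[\eta,\bar\eta]$. The lower bound $\eta>0$ is known.
- **Observation noise** flips each recorded state with a known probability $\rho\le\bar\eta$.

**The noisy training set.** A transition starts from a configuration $W$. Intrinsic noise turns $W$ into $X$, and turns $h^*(X)$ into $X'$. The learner receives records $(Z,Z')$ of $(X,X')$. The $q$ training transitions arise in one of two ways.

1. **Snapshots.** The $W_t$ are independent draws from an arbitrary unknown distribution, and $\mathcal D$ is the law of $X$.
2. **One trajectory.** $X_0$ is arbitrary, $W_t=h^*(X_{t-1})$, $X_t'=X_{t+1}$ and $Z_t'=Z_{t+1}$. Here $\mathcal D$ is the law obtained by applying fresh intrinsic noise to a uniformly chosen one of $W_1,\dots,W_q$. No mixing is assumed.

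To *learn* $h^*$ is to output, with probability at least $1-\delta$, a system $h$ with
$$err_{\mathcal D}(h)=\Pr_{X\sim\mathcal D}[h(X)\ne h^*(X)]\le\epsilon .$$
In both models, $\mathcal D$ is **$\eta$-smooth**: it is a mixture of product distributions whose marginals lie in $[\eta,1-\eta]$. All upper bounds hold in both models. The lower bounds are for snapshots.

**Reduction to one vertex.** Fix $v$, and put $f(x)=2h^*(x)[v]-1$ and $Y=2Z'[v]-1$. Then
$$\mathbb E[Y\mid X,Z]=\alpha f(X),\qquad \alpha=(1-2\eta_v)(1-2\rho)\ge\alpha_0:=(1-2\bar\eta)^2. \tag{1}$$
The learner does not know $\alpha$. It suffices to learn each $f$ with error $1/N$ and failure probability $\delta/n$.

**Remark 1.** Knowledge of $\rho$ cannot be dropped. Take a star with $k$ leaves. Let $W$ be uniform at the center and, on the leaves, either zero or i.i.d. Bernoulli$(1/4)$, each with probability $1/2$. Compare rates $(\eta_v,\rho)=(0.1,0.3)$ and center threshold $0.2k$ with rates $(0.3,0.1)$ and center threshold $0.35k$. Give the leaves threshold $0$. The laws of the records differ by $e^{-\Omega(k)}$ in total variation. In both cases half of the hidden inputs have i.i.d. Bernoulli$(0.3)$ leaves, and on these the correct updates are almost always opposite.

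## 3 LEARNING WITH ARBITRARY WEIGHTS

This section determines the sample complexity. **Full proofs appear in Appendix A.2.**

### 3.1 What can be measured through the noise

For $\vartheta\in\mathbb R^n$, let $Q(\vartheta)=\sum_u|e^{i\vartheta_u}-1|^2$. Measuring $e^{i\vartheta\cdot X}$ through the observation noise costs $e^{O(\rho Q)}$, while intrinsic noise makes its mean at most $e^{-\eta Q/4}$ in modulus. Expensive frequencies can therefore be ignored in statistics of $X$ alone. Statistics involving the label need a stronger condition.

**Lemma 3.1.** *Let $g(x)=\int e^{i\vartheta\cdot x}\,d\nu(\vartheta)$ for a complex measure $\nu$. Let $A\ge1$ and $0<\gamma<1/2$.*

*(a) If $\int d|\nu|\le A$, there is a function $\hat g$ with $|\hat g|\le(A/\gamma)^{O(1+r)}$ such that $|\mathbb E\hat g(Z)-\mathbb Eg(X)|\le\gamma$ for every $\eta$-smooth $\mathcal D$.*

*(b) If $\int e^{\eta Q/4}\,d|\nu|\le A$, then also $|\mathbb E[Y\hat g(Z)]-\alpha\mathbb E[f(X)g(X)]|\le\gamma$.*

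### 3.2 The algorithm based on smoothed signs

Consider a candidate $\operatorname{sgn}s$, where $s(x)=w\cdot x-\theta$ does not vanish on the cube. Let $\xi$ have independent coordinates, each the difference of two independent Poisson$(\eta/4)$ variables. Define
$$b_s(x)=\mathbb E_\xi\operatorname{sgn}(s(x)+w\cdot\xi).$$

**The algorithm SoftSign.** For each vertex, return the candidate that maximizes the estimate of $\mathbb E[Yb_s(X)]/\mathbb E|b_s(X)|$.

**Intuition of the proof.** The perturbation $\xi$ leaves the cube, which lets it be symmetric about every $x$. It removes the expensive frequencies without changing the sign of $s$. Moreover, if $s(X)$ is often close to zero, then so is $w\cdot\xi$. Hence $|b_s|$ is rarely small, whatever the weights are.

**Theorem 3.2.** *With $q=N^{O(1+r)}\log(1/\delta)$ transitions, SoftSign learns every threshold system with real weights on an unknown graph.*

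### 3.3 Tightness of the sample complexity bound

**Theorem 3.3.** *There is an absolute constant $r_0$ such that the following holds. Suppose that $r\ge r_0$, $\epsilon\le1/40$, $\delta\le1/3$ and $\eta^{-1}\ln N\le n^{1/10}$. Then every learner, whatever its output class, needs $N^{\Omega(r)}$ snapshots. This holds even if the graph is a known undirected forest, the weights are known integers in $[1,\lceil\sqrt N\rceil]$, and all $\eta_v=\eta$.*

## 4 EFFICIENT LEARNING

SoftSign searches exponentially many candidates. We now replace the search by convex optimization. **Full proofs appear in Appendix A.3.**

### 4.1 The algorithm based on a convex loss

For an affine function $s$, consider the double hinge loss of du Plessis et al. (2015),
$$\ell(s)=\mathbb E\big[\max(1,|s(X)|)-f(X)s(X)\big].$$
The integrand is nonnegative. It vanishes when $fs\ge1$, is at most $1$ when $fs\ge0$, and is at least $1$ when $fs\le0$. Its nonlinear part does not involve the label, so Lemma 3.1(a) applies to that part.

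**The algorithm ConvexFit.** The input includes a coefficient bound $B'$. Put $\kappa=\alpha_0/(3N)$, and let $\gamma$ be a small multiple of $\kappa/(nB')$. For $a=1,1-\gamma,1-2\gamma,\dots,0$:

1. Approximately minimize $F_a(s)=a\,\mathbb E\max(1,|s(X)|)-\mathbb E[Ys(X)]$ over affine $s$ with coefficients in $[-B',B']$.
2. If the estimated value is at most $2\kappa$, return $\operatorname{sgn}s$.

**Theorem 4.1.** *If the weights are integers of absolute value at most $B$, then ConvexFit with $B'=2nB+3$ learns $h^*$ using $(NB)^{O(1+r)}\log(1/\delta)$ transitions and arithmetic operations.*

The *influence* of $u$ on $v$ is the probability under $\mathcal D$ that flipping $X[u]$ changes $h^*(X)[v]$.

**Corollary 4.2.** *Within the same bound, with $N/\eta$ in place of $N$, one can find with probability $1-\delta$ a subgraph of the true graph that contains every edge of influence at least $\epsilon$.*

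### 4.2 From integer weights to real weights

Real weights can cause trouble only if much of the distribution lies very close to the threshold. The next lemma shows that this forces arithmetic structure. For $\kappa\in(0,1/2)$ and $\eta\in(0,1/2]$, put
$$d=\lceil\eta^{-1}\ln(2/\kappa)\rceil .$$
The constants in Lemma 4.3 and Theorem 4.4 are absolute.

**Lemma 4.3.** *Let $\mu$ be a product distribution with marginals in $[\eta,1-\eta]$, and suppose that $\mu(|w\cdot x-\theta|\le1)\ge\kappa$. Then there are $k\le d$ linearly independent vectors $z_1,\dots,z_k\in\mathbb Z^n$ such that*
$$\prod_j\|z_j\|_1\le d^{O(d)}\qquad\text{and}\qquad \operatorname{dist}_2\big(w,\operatorname{span}(z_1,\dots,z_k)\big)\le d^{O(d)}.$$

**Theorem 4.4.** *For every threshold function $f:\{0,1\}^n\to\{\pm1\}$ and every $\eta$-smooth $\mathcal D$, there is an affine $s$ with coefficients of size at most $\sqrt n\,d^{O(d)}$ such that $fs\ge0$ everywhere and $\Pr_{\mathcal D}[fs<1]\le\kappa$.*

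**Theorem 4.5.** *ConvexFit learns every threshold system with real weights using*
$$N^{O\left((1+r)\,\eta^{-1}\log(\eta^{-1}\log N)\right)}\log(1/\delta)$$
*transitions and arithmetic operations. For fixed noise rates, this is $N^{O(\log\log N)}\log(1/\delta)$.*

**Corollary 4.6.** *Let $\epsilon\le1/10$. Every threshold function agrees, on a $1-\epsilon$ fraction of $\{0,1\}^n$, with one whose weight vector is integral and has Euclidean norm at most $\sqrt n\,(1/\epsilon)^{O(\log\log(1/\epsilon))}$.*

**Remark 2.** To our knowledge, the best previous bound was $\sqrt n\,(1/\epsilon)^{O(\log^2(1/\epsilon))}$ (De et al., 2014). The known lower bound is $(1/\epsilon)^{\Omega(\log\log(1/\epsilon))}$. It follows from Håstad's (1994) function on $k$ variables, which needs weights $k^{\Omega(k)}$, by taking $\epsilon$ just below $2^{-k}$.

## 5 LEARNING WITH UNIT WEIGHTS

For unweighted systems, the class studied by Anonymous (n.d.), the optimal exponent is smaller. **The proof appears in Appendix A.4.**

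**Intuition of the proof.** Among inputs that activate a vertex, the number of active neighbors lies on one side of the threshold. A test function may therefore be very large on the other side. This freedom lets it use much lower frequencies than Lemma 3.1 does.

**Theorem 5.1.** *Unit-weight systems on an unknown graph can be learned, with a unit-weight hypothesis, from $N^{O(1+r^{1/3})}\log(1/\delta)$ transitions. Under the conditions on $r,\epsilon,\delta,\eta$ in Theorem 3.3, $N^{\Omega(r^{1/3})}$ snapshots are necessary even on a known undirected forest.*

## 6 FUTURE WORK

Three gaps remain. For real weights, we prove polynomial sample complexity but not polynomial time, and Remark 2 shows that a better weight bound cannot supply it. For unit weights on an unknown graph, the exponent $r^{1/3}$ is attained only by exhaustive search, while our polynomial-time learner has exponent $O(1+r)$. Finally, the lower bounds choose the starting distribution, so a single undisturbed trajectory might allow a smaller exponent.

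## REFERENCES

A. Adiga, C. Kuhlman, M. Marathe, S. Ravi, and A. Vullikanti. PAC learnability of node functions in networked dynamical systems. *ICML*, 2019.

M. Alali and M. Imani. Inference of regulatory networks through temporally sparse data. arXiv:2207.12124, 2022.

Anonymous. Learnability of discrete dynamical systems under high classification noise. Manuscript under double-blind review, n.d.

A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22, 1998.

N. Bshouty, J. Jackson, and C. Tamon. Uniform-distribution attribute noise learnability. *Inf. Comput.*, 187, 2003.

C. Butucea and A. Tsybakov. Sharp optimality in density deconvolution with dominating bias. *Theory Probab. Appl.*, 52, 2008.

D. Chistikov, L. Estrada, M. Paterson, and P. Turrini. On the limits of PAC learning of networks from opinion dynamics. arXiv:2605.15033, 2026.

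A. De, I. Diakonikolas, V. Feldman, and R. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM*, 61, 2014.

A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. *Theory of Computing*, 16, 2020.

M. du Plessis, G. Niu, and M. Sugiyama. Convex formulation for learning from positive and unlabeled data. *ICML*, 2015.

C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 5, 1966.

S. Goel, D. Kane, and A. Klivans. Learning Ising models with independent failures. *COLT*, 2019.

P. Goldberg. A bound on the precision required to estimate a Boolean perceptron from its average satisfying assignment. *SIAM J. Discrete Math.*, 20, 2006.

S. Goldman and R. Sloan. Can PAC learning algorithms tolerate random attribute noise? *Algorithmica*, 14, 1995.

M. Granovetter. Threshold models of collective behavior. *Am. J. Sociology*, 83, 1978.

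G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 8, 1977.

J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 7, 1994.

Y. Kou and R. Meka. Smoothed agnostic learning of halfspaces over the hypercube. arXiv:2511.17782, 2025.

S. Loustau and C. Marteau. Minimax fast rates for discriminant analysis with errors in variables. *Bernoulli*, 21, 2015.

S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. *J. Franklin Inst.*, 271, 1961.

A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A*, 47, 1988.

Y. Polyanskiy, A. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

Z. Qiu, A. Adiga, M. Marathe, S. Ravi, D. Rosenkrantz, R. Stearns, and A. Vullikanti. Learning the topology and behavior of discrete dynamical systems. *AAAI*, 2024.

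M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 218, 2008.

T. Tao and V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.*, 169, 2009.

## A APPENDIX

### A.1 Additional information for Section 2

**Lemma A.1.** *Let $\mathcal S$ be a fixed finite family of functions of $(X,Z,Z')$, each of modulus at most $H\ge\gamma$. If $q\ge C(H/\gamma)^2\ln(2|\mathcal S|/\delta)$ for a suitable absolute constant $C$, then with probability $1-\delta$ all their training averages are within $\gamma$ of their expectations under $X\sim\mathcal D$.*

*Proof.* Treat real and imaginary parts separately. For snapshots, apply Hoeffding's inequality and a union bound. For a trajectory, let $\mathcal F_t$ be generated by all states and records up to time $t$. The $t$-th term is $\mathcal F_{t+1}$-measurable. Its mean given $\mathcal F_{t-1}$ is its expectation for a transition started at $W_t$, and these means average to the expectation under $\mathcal D$. The centered terms with even $t$ form a martingale difference sequence, as do those with odd $t$. Apply Azuma's inequality to each. ∎

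There are $2^{O(n^3)}$ threshold systems. The lemma therefore also shows that, for polynomial $q$, $err_{\mathcal D}(h)$ is within $\epsilon$ of the fraction of the hidden $X_t$ on which $h$ errs.

### A.2 Additional information for results in Section 3

**Detailed proof of Lemma 3.1.** For every real $c$,
$$|1+c(e^{it}-1)|^2=1-c(1-c)|e^{it}-1|^2. \tag{2}$$
Taking $c$ to be the marginals of a product component of $\mathcal D$ gives
$$|\mathbb Ee^{i\vartheta\cdot X}|\le e^{-\eta Q(\vartheta)/4}. \tag{3}$$
Define
$$\tilde Z_u=\frac{Z_u-\rho}{1-2\rho},\qquad G_\vartheta(Z)=\prod_u\big(1+\tilde Z_u(e^{i\vartheta_u}-1)\big),\qquad \sigma^2=\frac{\rho(1-\rho)}{(1-2\rho)^2}=O(\rho).$$
We have $\mathbb E[\tilde Z_u\mid X]=X_u$ and $\tilde Z_u(1-\tilde Z_u)=-\sigma^2$. Independence and (2) give
$$\mathbb E[G_\vartheta(Z)\mid X]=e^{i\vartheta\cdot X},\qquad |G_\vartheta|\le e^{\sigma^2Q(\vartheta)/2}. \tag{4}$$
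Let $\hat g$ be the integral of $G_\vartheta\,d\nu$ over $\{Q\le(4/\eta)\ln(A/\gamma)\}$. Then $|\hat g|\le A(A/\gamma)^{2\sigma^2/\eta}$. By (3), the omitted frequencies contribute at most $\gamma$ to $\mathbb Eg(X)$, which proves (a). Under the hypothesis of (b), their total mass is at most $\gamma$. Thus $|\mathbb E[\hat g(Z)\mid X]-g(X)|\le\gamma$ pointwise, and (1) proves (b). ∎

**Detailed proof of Theorem 3.2.** Every threshold function is the sign of a nonvanishing affine function with integer coefficients of size $2^{O(n\log n)}$ (Muroga et al., 1961). Use all such affine functions as candidates. Fix one, $s=w\cdot x-\theta$, and write $b=b_s$ and $\Xi=w\cdot\xi$. Then $\mathbb Ee^{it\Xi}=e^{-\eta Q(tw)/4}$.

*The ratio detects errors.* Since $\Xi$ is symmetric,
$$b(x)=\operatorname{sgn}(s(x))\,\Pr\big[-|s(x)|<\Xi\le|s(x)|\big].$$
We compare $s(X)$ with $\Xi$ by the method of Esseen (1966). For $a>0$, the function $K(y)=\max(0,1-|y|/a)$ has a nonnegative Fourier transform. By (3), for every $c$,
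$$\Pr[|s(X)-c|\le a/2]\le2\,\mathbb EK(s(X)-c)\le2\,\mathbb EK(\Xi)\le2\Pr[|\Xi|<a].$$
Take $a=|s(x)|$ and $c=\pm a/2$. This gives $|b(x)|\ge U(x)/4$, where $U(x)=\Pr[|s(X)|\le|s(x)|]$. Since $\Pr[U(X)\le u]\le u$, every event $E$ satisfies
$$\mathbb E[|b|\mathbf 1_E]\ge\frac14\int_0^{\Pr[E]}(\Pr[E]-u)\,du=\frac{\Pr[E]^2}{8}.$$
In particular, $1/8\le\mathbb E|b|\le1$. For $E=\{\operatorname{sgn}s\ne f\}$ we obtain
$$\frac{\mathbb E[Yb]}{\mathbb E|b|}=\alpha\left(1-\frac{2\,\mathbb E[|b|\mathbf 1_E]}{\mathbb E|b|}\right)\le\alpha\left(1-\frac{\Pr[E]^2}{4}\right). \tag{5}$$
A candidate representing $f$ has ratio exactly $\alpha$.

*The ratio can be estimated.* Choose an integer $M\ge\max|s|$ with $\Pr[|s(x)+\Xi|>M]\le\gamma$ for all $x$. By Markov's inequality, we may take $\log M=O(n\log n+\log(1/\gamma))$. The indicator of an integer interval in $[-M,M]$ has a Fourier representation of total variation $O(\log M)$, by the usual bound on the Dirichlet kernel.

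The function $|b|$ is nondecreasing in $|s|$. On the cube, it is therefore a combination of the indicators $\mathbf 1[j\le|s|\le M]$ with nonnegative coefficients of sum at most one. So Lemma 3.1(a) applies with $A=O(\log M)$.

Next write $\operatorname{sgn}(j)\mathbf 1[|j|\le M]=\int e^{itj}d\nu_0(t)$ with $\int d|\nu_0|=O(\log M)$. Then $b$ is uniformly within $\gamma$ of
$$\int e^{its(x)}e^{-\eta Q(tw)/4}\,d\nu_0(t),$$
to which Lemma 3.1(b) applies.

By Lemma A.1, $(n/\gamma)^{O(1+r)}\log(1/\delta)$ transitions estimate the ratios of all $2^{O(n^2\log n)}$ candidates within $O(\gamma)$. By (5), the maximizer has error $O(\sqrt\gamma)$. Take $\gamma$ to be a small multiple of $N^{-2}$. ∎

**A lemma for both lower bounds.** Densities on $\{0,1\}^k$ are taken relative to the uniform distribution. Let $T_\eta$ be the operator that averages over independent flips of rate $\eta$. It acts in the same way on functions and on densities. The entrywise absolute value of $T_\eta^{-1}$ is $(1-2\eta)^{-k}T_\eta$, as one checks on a single bit.

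Let $s=w\cdot x-\tau$ have positive integer weights and integer $\tau$, and suppose that $s(\mathbf 1-x)=-s(x)$. Let $\Psi(z)=\sum_{j\ge0}\psi(j)z^j$ be a real rational function with no pole in the closed unit disc and with $\psi(0)=1$. Put $\psi(j)=0$ for $j<0$, and
$$g=T_\eta^{-1}\big(\psi(s)-\psi(-s)\big).$$

**Lemma A.2.** *Suppose that a density $P$ and a number $\lambda>0$ satisfy $P\ge\lambda|g|/2$ everywhere and $T_\eta P=\lambda$ on $\{s=0\}$. Put*
$$p=\lambda\Pr_{\rm unif}[s=0],\qquad \Upsilon=\lambda\max_t|\Psi(e^{it})|\,e^{-\rho Q(tw)/4}.$$
*If $k<n$, $\epsilon\le1/40$ and $p\ge80k/N$, then learning with $\delta\le1/3$ requires more than $1/(10\Upsilon)$ snapshots, on a known union of stars with weights $w$.*

*Proof.* We define two versions of a star with $k$ leaves. In version $\pm$, the leaves of $W$ have density $P\pm\lambda g/2$. This is a density because $g$ is odd under complementation. The center is activated when $s\ge0$ in version $+$, and when $s\ge1$ in version $-$. Leaves have threshold $0$, and $W$ is zero at the center.

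The leaves of $X$ have densities $P_\pm=T_\eta P\pm\lambda(\psi(s)-\psi(-s))/2$. Both equal $\lambda$ on $\{s=0\}$, and
$$P_+\mathbf 1_{s\ge0}-P_-\mathbf 1_{s\ge1}=\lambda\psi(s),\qquad P_+\mathbf 1_{s<0}-P_-\mathbf 1_{s\le0}=-\lambda\psi(-s).$$
By (2), $|T_\rho e^{its}|\le e^{-\rho Q(tw)/4}$ pointwise. Fourier inversion gives $\lambda|T_\rho\psi(\pm s)|\le\Upsilon$. Hence the two laws of a training pair are within $\Upsilon$ in total variation.

Take $J=\min(\lfloor n/(k+1)\rfloor,\lceil1/(2p)\rceil)$ independent stars with uniformly random versions, and leave the other vertices isolated. Let $E_j$ be the event that star $j$ is the only one with $s=0$. These events are disjoint, and their total probability is
$$A=Jp(1-p)^{J-1}\ge\min\big(np/(8k),\,1/4\big)\ge10\epsilon .$$
Switching the version of star $j$ leaves the input distribution on $E_j$ unchanged and reverses the correct update of its center there. If $q\le1/(10\Upsilon)$, the switch changes the law of the training set by at most $0.1$. So any learner has expected error at least $0.45\Pr[E_j]$ on $E_j$.

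The error on $\bigcup_jE_j$ thus has mean at least $0.45A$ and is at most $A$. It exceeds $0.1A\ge\epsilon$ with probability at least $0.35/0.9>1/3$. The same then holds for some fixed choice of versions. ∎

In both applications we take $c=10^{-4}$ and $k=2\lfloor c\ln N/(2\eta)\rfloor$. A large $r_0$ makes $1/\eta$, and hence $n$ and $N$, as large as needed. We then have
$$k\le n^{1/10},\qquad \rho k=\Theta(r\ln N),\qquad (1-2\eta)^{-k}\le e^{4\eta k}\le N^{4c}.$$
We also use $R_\theta(z)=(1-z)/(1-(1-\theta)z)$. On the unit circle, $|1-(1-\theta)z|^2=\theta^2+(1-\theta)|1-z|^2$. Therefore
$$|R_\theta(e^{it})|\le\min\big((1-\theta)^{-1/2},\,|t|/\theta\big). \tag{6}$$

**Detailed proof of Theorem 3.3.** Let $B=\lceil\sqrt N\rceil$. Draw $k/2$ weights uniformly from $\{1,\dots,B\}$, and use each of them twice. For $2\pi/B\le t\le\pi$, we have $|\mathbb E\cos(tw_u)|\le\pi/(Bt)\le1/2$. Hoeffding's inequality gives $\Pr[Q(tw)<k/2]\le e^{-k/64}$.

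The function $t\mapsto Q(tw)$ is $2kB$-Lipschitz. Take a union bound over a grid of spacing $1/(8B)$, which has at most $26B<e^{k/64}$ points. It follows that some choice of weights satisfies
$$Q(tw)\ge k/4\qquad\text{for all }2\pi/B\le|t|\le\pi .$$
Set $\tau=\frac12\sum_uw_u$. Under the uniform distribution, $s$ is the difference of two i.i.d. variables taking at most $kB$ values. So $\Pr_{\rm unif}[s=0]\ge1/(kB)\ge80k/N$.

Take $\Psi=R_\theta^k$ with $\theta=2\pi e/B$. By Parseval's identity and (6),
$$\sum_{j\ge1}\psi(j)^2\le(1-\theta)^{-k}-1=O(N^{-0.4}).$$
Since $\psi(s)-\psi(-s)$ vanishes at $s=0$, we get $\|g\|_\infty=O(N^{4c-0.2})\le2$. Lemma A.2 therefore applies with $P=1$ and $\lambda=1$. By (6), $|\Psi(e^{it})|\le e^{-k}$ for $|t|\le2\pi/B$, and $|\Psi|\le2$ on the whole circle. Hence $\Upsilon\le2e^{-\rho k/16}=N^{-\Omega(r)}$. ∎

### A.3 Additional information for results in Section 4

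**Lemma A.3.** *ConvexFit uses $(NB')^{O(1+r)}\log(1/\delta)$ transitions and arithmetic operations. With probability $1-\delta/n$, the following holds: if some affine function with coefficients in $[-B',B']$ has loss at most $\kappa$, then the output has error at most $1/N$.*

*Proof.* Take $B'$ and $1/\gamma$ to be integers.

*Estimates.* Let $z\in\mathbb Z^n$ with $\|z\|_1\le M$. For $|j|\le M$, discrete Fourier inversion modulo $2M+1$ represents $\mathbf 1[z\cdot x=j]$ with total variation one. By Lemmas 3.1(a) and A.1, $(nM/\gamma)^{O(1+r)}\log(1/\delta)$ transitions estimate the law of $z\cdot X$ within $\gamma$ in $\ell_1$, simultaneously for all such $z$. One such estimate takes $q\cdot\mathrm{poly}(n,M)$ operations. The averages of $Y$ and $Y\tilde Z_u$ likewise estimate $\mathbb EY$ and $\mathbb E[YX_u]$ within $\gamma$.

Identify $s$ with its coefficient vector. The function $F_a$ is convex and has the subgradient
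$$\mathbb E\big[(a\operatorname{sgn}(s(X))\mathbf 1_{|s(X)|>1}-Y)\,(X,1)\big],$$
whose coordinates have size at most $2$. Suppose that $s$ lies on the grid $\gamma\mathbb Z^{n+1}$ and has weight vector $w$. Then the integer $(2w/\gamma+\mathbf e_u)\cdot X$ determines both $s(X)$ and $X_u$. With $M=O(nB'/\gamma)$, we thus know each subgradient coordinate within $O(\gamma)$, and $F_a(s)$ within $O(\gamma nB')$.

*Optimization.* Run $\gamma^{-2}$ steps of projected subgradient descent with step size $\gamma B'$, estimating each subgradient at the nearest grid point. The estimate $g_i$ at iterate $s_i$ satisfies
$$F_a(s_i)-F_a(s)\le g_i\cdot(s_i-s)+O(\gamma nB')$$
for every feasible $s$. The box has diameter $O(B'\sqrt n)$, and $\|g_i\|_2=O(\sqrt n)$. Telescoping $\|s_i-s\|_2^2$ therefore bounds the average of $g_i\cdot(s_i-s)$ by $O(\gamma nB')$. So the average iterate, rounded to the grid, is within $O(\gamma nB')$ of optimal.

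*Stopping.* Choose $\gamma$ so that the optimization error, the evaluation error and $\gamma(n+1)B'$ are each at most $\kappa/4$. At the smallest grid value $a\ge\alpha$, we have $\min F_a\le\alpha\kappa+\kappa/4$, so the stopping test is passed. The algorithm therefore stops at some $a\ge\alpha$. Its output satisfies
$$\alpha\,\ell(s)=F_\alpha(s)\le F_a(s)\le3\kappa .$$
Its error is at most $\ell(s)\le1/N$. ∎

**Detailed proof of Theorem 4.1.** We may assume that $\tau_v$ is an integer of size at most $nB+1$. Then $2(w_v\cdot x-\tau_v)+1$ has loss zero. Apply Lemma A.3. ∎

**Detailed proof of Corollary 4.2.** Learn $h$ with error $\eta\epsilon/8$. Flipping one bit changes the probability of a configuration by a factor of at most $(1-\eta)/\eta$. So corresponding influences in $h$ and $h^*$ differ by at most $\epsilon/8$. Each influence in $h$ is determined by the law of $(s(X),X_u)$, and can be estimated within $\epsilon/8$ as in Lemma A.3. Report the pairs whose estimate is at least $\epsilon/2$. Non-edges have influence zero and are not reported. ∎

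**Detailed proof of Lemma 4.3.** Call $I\subseteq[n]$ *free* for $A\subseteq\{0,1\}^n$ if no two distinct points of $A$ agree outside $I$. Conditioning on the coordinates outside $I$, as in Odlyzko (1988), gives $\mu(A)\le(1-\eta)^{|I|}$. Hence
$$\mu(A)\ge\kappa/2\ \text{ and }\ I\text{ free for }A\quad\Longrightarrow\quad|I|\le d. \tag{7}$$

*Step 1: building a subspace.* Put $\beta=1/(4\sqrt d)$. Start with $V=\{0\}$ and $A=\{x:|w\cdot x-\theta|\le1\}$. We maintain that $A-A$ is orthogonal to $V$. Suppose that some $z\in\mathbb Z^n\setminus V$ has the form
$$z=tw+m+u,\qquad |t|\le1/4,\quad m\in V,\quad\|u\|_2\le\beta. \tag{8}$$
Then replace $V$ by $V+\mathbb Rz$, and delete from $A$ the points with $|u\cdot(x-\mathbb E_\mu x)|\ge1/4$. For any remaining $x,x'$, the integer $z\cdot(x-x')$ has size less than $1/2+1/2$, so it is zero. The invariant is preserved.

By Hoeffding's inequality, a round deletes mass at most $2e^{-2d}\le\kappa/(2(d+1))$, where we used $e^{-d/2}\le\kappa/2$. So $\mu(A)\ge\kappa/2$ after any $j\le d+1$ rounds. A $j$-dimensional $V$ projects bijectively onto some $j$ coordinates. No nonzero vector supported on these is orthogonal to $V$, so they are free for $A$.

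By (7), the process stops with $k=\dim V\le d$ and $\mu(A)\ge\kappa/2$. At that point every integer vector of the form (8) lies in $\Lambda=V\cap\mathbb Z^n$, which is a lattice of rank $k$.

*Step 2: a few coordinates control the rest.* Let $I$ be a maximal free set for $A$, so that $|I|\le d$. By maximality, for each $i\notin I$ there is $\xi^{(i)}\in A-A$ supported on $I\cup\{i\}$ with $\xi^{(i)}_i=\pm1$. It has entries in $\{0,\pm1\}$, is orthogonal to $V$, and satisfies $|w\cdot\xi^{(i)}|\le2$.

*Step 3: many frequencies are near integer vectors.* Write $\|\cdot\|_{\mathbb T}$ for the Euclidean distance to the integer lattice. Put $T=8d$. Let $t$ be the difference of two independent uniform variables on $[0,1/(16T)]$. Let $m$ be independent and uniform on a fundamental domain of $V/\Lambda$, and set $\vartheta=tw+m$. For $\xi\in\mathbb Z^n$,
$$\mathbb E\,e^{2\pi iT\vartheta\cdot\xi}=\mathbf 1[\xi\perp V]\left(\frac{\sin(\pi w\cdot\xi/16)}{\pi w\cdot\xi/16}\right)^2 .$$
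This is nonnegative, and it is at least $1/2$ on $A-A$. Averaging over $\xi=x-x'$ with independent $x,x'\sim\mu$ gives
$$\mathbb E_\vartheta\big|\mathbb E_\mu e^{2\pi iT\vartheta\cdot x}\big|^2\ge\kappa^2/8 .$$
So the inner modulus is at least $\kappa/4$ with probability at least $\kappa^2/16$. By (3), this modulus is at most $\exp(-4\eta\|T\vartheta\|_{\mathbb T}^2)$. Call $\vartheta$ *good* if $\|T\vartheta\|_{\mathbb T}\le\sqrt d$. We have shown that $\vartheta$ is good with probability at least $\kappa^2/16$.

*Step 4: many frequencies are very near integer vectors.* Cut $(\mathbb R/\mathbb Z)^I$ into cubes of side $1/(4Td)$. Take two independent copies $\vartheta,\vartheta'$. By Cauchy–Schwarz, with probability at least
$$p_0=(\kappa^2/16)^2(4Td)^{-d}=d^{-O(d)},$$
both are good and their $I$-coordinates lie in the same cube. Assume this, and put $\phi=\vartheta-\vartheta'$.

For $i\in I$, we have $\|\phi_i\|_{\mathbb T}\le1/(4Td)$. For $i\notin I$, we have
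$$|\phi\cdot\xi^{(i)}|=|t-t'|\,|w\cdot\xi^{(i)}|\le1/(4T).$$
Hence $\|\phi_i\|_{\mathbb T}\le1/(2T)$ for every $i$. No coordinate wraps around when $\phi$ is multiplied by $T$, so
$$\|\phi\|_{\mathbb T}=\|T\phi\|_{\mathbb T}/T\le2\sqrt d/T=\beta .$$
The integer vector nearest to $\phi$ thus has the form (8), and so it lies in $\Lambda$. We conclude that
$$\Pr[\operatorname{dist}_2(\phi,\Lambda)\le\beta]\ge p_0. \tag{9}$$

*Step 5: comparing volumes.* Let $w^\perp$ be the component of $w$ orthogonal to $V$. The event in (9) implies $|t-t'|\,\|w^\perp\|_2\le\beta$. The density of $t-t'$ is at most $16T$, so $\|w^\perp\|_2\le32T\beta/p_0=d^{O(d)}$.

The projection of $\phi$ onto $V$ is uniform modulo $\Lambda$. So the event in (9) has probability at most $(2\beta)^k/\det\Lambda$, and $\det\Lambda\le1/p_0$. By Minkowski's second theorem, $\Lambda$ contains independent vectors $z_1,\dots,z_k$ with $\prod_j\|z_j\|_2\le k^{k/2}\det\Lambda$. Finally, $\|z\|_1\le\|z\|_2^2$ for integer vectors. ∎

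**Detailed proof of Theorem 4.4.** Write $f=\operatorname{sgn}s_0$, where $s_0=w\cdot x-\theta$ does not vanish on the cube. Scale $s_0$ so that
$$\Pr_{\mathcal D}[|s_0|<1]\le\kappa\le\Pr_{\mathcal D}[|s_0|\le1].$$
Some product component of $\mathcal D$ satisfies the hypothesis of Lemma 4.3. With the resulting $z_j$ and $w^\perp$, consider the following inequalities in $y\in\mathbb R^{k+1}$:
$$f(x)\Big(y_0+\sum_jy_j\,z_j\cdot x+w^\perp\cdot x\Big)\ge\min(1,|s_0(x)|),\qquad x\in\{0,1\}^n. \tag{10}$$
The function $s_0$ provides a solution.

A feasible system of linear inequalities has a solution obtained by solving a nonsingular square subsystem with equality and setting the other variables to zero. Here the matrix is integral. Its columns have entries of size at most $1,\|z_1\|_1,\dots,\|z_k\|_1$, and the constant terms have size at most $1+\sqrt n\,\|w^\perp\|_2$. By Cramer's rule, some solution has
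$$\|y\|_\infty\le(k+1)!\,\big(1+\sqrt n\,\|w^\perp\|_2\big)\prod_j\|z_j\|_1\le\sqrt n\,d^{O(d)} .$$
Let $s$ be the affine function in parentheses in (10). ∎

**Detailed proof of Theorem 4.5.** Apply Theorem 4.4 with $\kappa=\alpha_0/(3N)$. The resulting $s$ has $\ell(s)\le\kappa$. The bound $B'=\sqrt n\,d^{O(d)}$ does not depend on $\mathcal D$, and $d=O(\eta^{-1}\log N)$. Apply Lemma A.3. ∎

For a single halfspace and target error $\epsilon$, one takes $\kappa=\alpha_0\epsilon/3$ instead. At fixed noise rates, the time is then $\mathrm{poly}(n)(1/\epsilon)^{O(\log\log(1/\epsilon))}$.

**Detailed proof of Corollary 4.6.** Repeat the proof of Theorem 4.4 for the uniform distribution, with $\eta=1/2$ and $\kappa=\epsilon/3$. In (10), replace $w^\perp\cdot x$ by $w^\perp\cdot(x-\mathbb Ex)$, and keep only the inequalities in which this has size at most $\sqrt d\,\|w^\perp\|_2$. By Hoeffding's inequality, the discarded points have mass at most $2e^{-2d}\le\kappa$.

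Cramer's rule now gives an $s$ whose weight vector has Euclidean norm $d^{O(d)}$, with $fs\ge1$ outside mass $2\kappa$. Multiply $s$ by $\sqrt{nd}$ and add $u\cdot(x-\mathbb Ex)$, where $u\in[-\frac12,\frac12]^n$ makes the weights integral. The added term has size at least $\sqrt{nd}$ with probability at most $2e^{-8d}\le\kappa$. Since $d=O(\log(1/\epsilon))$, the claim follows. ∎

### A.4 Additional information for results in Section 5

**Lemma A.4.** *For $0\le k\le n$ and $0<\gamma<1/20$, there is a real function $a(j)=\int e^{itj}d\nu(t)$ on $\mathbb Z$ with the following properties.*

1. *$a(-1-j)-a(j)\ge1/2$ for $0\le j\le n$.*
2. *$|\mathbb E[a(S)\mathbf 1_{S\ge0}]|\le\gamma$ for every integer variable $S\le n$ such that $|\mathbb Ee^{itS}|\le e^{-\eta kt^2/\pi^2}$ on $[-\pi,\pi]$.*
3. *$\int e^{\sigma^2kt^2/2}\,d|\nu|\le(n/\gamma)^{O(1+r^{1/3})}$.*

*Proof.* For a positive integer $d$, set
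$$m=32+\lceil\min(r,n)^{1/3}\rceil,\quad K=md,\quad t_0=\min\big(1,\pi\sqrt{d/(\eta k)}\big),\quad\theta=8t_0/m,\quad\lambda=1-\theta,$$
with $t_0=1$ if $k=0$. Then $\theta\le1/4$ and $1/\theta=O(n)$. Choose $d=\Theta(\log(n/\gamma))$ so that $\theta^{-2}e^{-d}\le\gamma/20$. Define
$$\beta(z)=\frac{\lambda-z}{1-\lambda z},\qquad P(y)=\Big(\frac1m\sum_{i=1}^my^i\Big)^d,\qquad A(z)=\frac{P(\beta(z))}{\theta P(1/\lambda)(1-\lambda z)},$$
and the entire function
$$a_0(\zeta)=-\frac1{2\pi i}\oint_{|z-1/\lambda|=\theta/2}A(z)\,z^{-\zeta-1}\,dz,$$
which is real on the real axis.

*The gap.* The only pole of $A$ is $1/\lambda$, and $A(\infty)=0$. The residue theorem gives
$$\sum_{j\ge0}a_0(j)z^j=A(z),\qquad \sum_{j\ge0}a_0(-1-j)z^j=\frac{P(\beta(1/z))}{\theta P(1/\lambda)(\lambda-z)} .$$
Near zero,
$$\beta(z)=\lambda-(1-\lambda^2)\sum_{i\ge1}\lambda^{i-1}z^i,\qquad \beta(1/z)=\lambda^{-1}+(1-\lambda^2)\sum_{i\ge1}\lambda^{-i-1}z^i .$$
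The second series dominates the first coefficientwise, and $P$ has nonnegative coefficients. Also, $\lambda/(\lambda-z)$ dominates $1/(1-\lambda z)$. Hence $|a_0(j)|\le\lambda\,a_0(-1-j)$ and $a_0(-1-j)\ge1/\theta$ for $j\ge0$. Therefore
$$a_0(-1-j)\ge a_0(j)+1\qquad(j\ge0). \tag{11}$$

*The mean.* On the unit circle $|\beta|=1$, so $|A|\le\theta^{-2}|P(\beta)|/P(1/\lambda)\le\theta^{-2}$. In particular, $|a_0(j)|\le\theta^{-2}$ for $j\ge0$.

If $t_0=1$, then $P(1/\lambda)\ge\lambda^{-K/2}\ge e^{4d}$, so $|A|\le\theta^{-2}e^{-d}$ on the whole circle. If $t_0<1$, use $1-\beta(z)=\theta(1+z)/(1-\lambda z)$. For $|t|\le t_0$ it gives
$$|P(\beta(e^{it}))|\le\Big(\frac{2}{m|1-\beta(e^{it})|}\Big)^d\le\Big(\frac{2(\theta+t_0)}{m\theta}\Big)^d\le e^{-d},$$
while $|\mathbb Ee^{itS}|\le e^{-d}$ for $t_0\le|t|\le\pi$. In both cases,
$$|\mathbb E[a_0(S)\mathbf 1_{S\ge0}]|=\Big|\frac1{2\pi}\int_{-\pi}^{\pi}A(e^{it})\,\mathbb Ee^{-itS}\,dt\Big|\le\gamma/20. \tag{12}$$

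*Limiting the growth.* Let $\Phi$ be the standard normal distribution function, extended to $\mathbb C$. Put
$$\chi(\zeta)=\Phi\big(\sqrt K(\theta\zeta/K+2)\big),\qquad a_1=\chi a_0+(1-\chi)(1+\theta^{-2}).$$
For $j\ge0$, we have $1-\chi(j)\le e^{-2K}$, so $|a_1(j)-a_0(j)|\le\gamma/4$. By (11), $a_1(-1-j)$ is a convex combination of two numbers that are at least $a_0(j)+1$.

Write $\theta\zeta/K=x+iy$ and suppose that $|y|\le1$. On the contour defining $a_0$, we have $|\beta|\le8$, $|z|>1$ and $|\log z|\le2\theta$. So $|a_0(\zeta)|\le e^{O(K)+2K\max(0,-x)}$. Integrating the normal density along a horizontal line gives $|\chi(\zeta)|\le e^{K/2}\Phi(\sqrt K(x+2))$. The Gaussian tail absorbs the growth of $a_0$, and $|a_1|\le e^{O(K)}$ on the strip $|\operatorname{Im}\zeta|\le K/\theta$.

*Limiting the frequencies.* Multiply $a_1$ by $e^{-\zeta^2/M^2}$. Here $M=e^{O(K)}$ is chosen to be at least $K/\theta$, and so large that the values on $[-n-1,n]$ change by at most $\gamma/4$. Shifting the contour to the edge of the strip bounds the Fourier transform of the product by $e^{O(K)-|t|K/\theta}$.

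Let $\nu$ be this transform restricted to $|t|\le C\theta$. For a large constant $C$, the restriction changes the function by at most $\gamma/4$. Properties 1 and 2 now follow from (11), (12) and the bounds on $a_1$. Property 3 holds because $\int d|\nu|\le e^{O(K)}$ and
$$\sigma^2k\theta^2=O\big(\min(r,n)\,d/m^2\big)=O(K). \qquad∎$$

**Detailed proof of Theorem 5.1.**

*Upper bound.* A candidate consists of $w\in\{0,1\}^n$ with $k$ ones and an integer $\tau\in[0,k+1]$. Let $S=w\cdot X-\tau$. By (3), both $S$ and $-1-S$ satisfy the condition in Property 2. Put
$$b=a(-1-S)-a(S),\qquad b^+=a(-1-S)+a(S).$$
By Property 1, the sign of $b$ is the candidate's prediction, and $|b|\ge1/2$. By Property 2, $\big|\mathbb Eb^+-\mathbb E|b|\big|\le4\gamma$.

By (4) and Property 3, both $\alpha\mathbb E[fb]$ and $\mathbb Eb^+$ have unbiased estimators of size $(n/\gamma)^{O(1+r^{1/3})}$. Lemma A.1 gives estimates $\hat u$ and $\hat v$ of these two quantities within $\gamma$, for all candidates at once. Select the candidate that maximizes
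$$(\hat u+\gamma)/(\hat v-5\gamma).$$
The denominator lies in $[\mathbb E|b|-10\gamma,\ \mathbb E|b|]$ and is positive. The true candidate has value at least $\alpha$, so the selected one satisfies $\alpha\mathbb E[fb]+2\gamma\ge\alpha(\mathbb E|b|-10\gamma)$. Its error is at most $\mathbb E[|b|-fb]\le12\gamma/\alpha$. Take $\gamma=\alpha_0/(24N)$.

*Lower bound.* We use Lemma A.2, with $c$ and $k$ as fixed after its proof, and with $s=\sum_ux_u-k/2$. Put $m=\lfloor r^{1/3}\rfloor$, $l=\lfloor(\ln N)/10\rfloor$, and
$$V=R_{1/m}^m,\qquad \Psi=\sum_{i=l}^{2l}\binom{2l}{i}V^i(1-V)^{2l-i}.$$
By (6), $|V(e^{it})|\le\min(2,(m|t|)^m)$. Hence $|\Psi|\le(12|V|)^l\le24^l$ on the circle, and $\|g\|_\infty\le N^{4c}24^l\le N^{0.32}$.

Since $V(0)=1$ and $(1-V)^{l+1}$ divides $1-\Psi$, we have $\psi(0)=1$ and $\psi(1)=\dots=\psi(l)=0$. Thus $\psi(s)-\psi(-s)$ vanishes within $l$ flips of $\{s=0\}$. By symmetry, $T_\eta|g|$ takes a single value $c_0$ on $\{s=0\}$. The operator $T_\eta^2$ flips each bit with probability at most $2\eta$, and $\eta k\le20cl$. Therefore
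$$c_0\le e^{4\eta k}\,24^l\binom kl(2\eta)^l\le\big(e^{80c}\cdot24\cdot40ec\big)^l\le1 .$$

Let $P=\lambda(|g|/2+1-c_0/2)$, with $\lambda$ chosen to make $P$ a density. Then $P\ge\lambda|g|/2$, and $T_\eta P=\lambda$ on $\{s=0\}$. Also $(1+N^{0.32})^{-1}\le\lambda\le2$, so $p\ge\lambda/(k+1)\ge80k/N$. Treating $|t|\le1/(em)$ and $1/(em)<|t|\le\pi$ separately gives
$$\Upsilon\le2\cdot24^l\max\Big(e^{-ml},\ e^{-\rho k/(\pi em)^2}\Big)=N^{-\Omega(r^{1/3})}$$
when $r_0$ is large enough. Lemma A.2 completes the proof. ∎
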